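# OPTIMALITY AND DUALITY OF CONE-D.C. PROGRAMMING WITHOUT STRONG SUBGRADIENTS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the difference of two continuous cone-convex functions between Banach spaces, where the ordering cone is closed, pointed and has nonempty interior. Efficient and weakly efficient solutions are characterized by scalar ε-subgradients that need not depend linearly on the weight. Neither order completeness nor the existence of strong subgradients is assumed. In finite dimensions we obtain a criterion whose weight is independent of ε, and a Toland duality that uses the Pareto conjugates of both functions. These two statements hold for all programs exactly when the cone is polyhedral. For such cones the dual bound is the best one that the two upper images determine.

**Keywords** ε-subgradient, Cone-d.c. function, Optimality condition, Toland duality, Polyhedral cone, Fixed point.

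**2020 MR Subject Classification** 90C29, 90C26, 49N15.

## §1. Introduction

Two basic facts about a difference $f-g$ of convex functions are Hiriart-Urruty's criterion [2] and Toland's duality [3]. The first says that $x^0$ is a global minimizer if and only if $\partial_\varepsilon g(x^0)\subset\partial_\varepsilon f(x^0)$ for all $\varepsilon\ge0$. Yin and Li [1] considered both for functions with values in an order-complete Euclidean space. They proved that, at an efficient solution, every ε-strong subgradient of $g$ is a Pareto ε-subgradient of $f$ [1, Theorem 3.3]. They also gave a separate sufficient condition, and a dual program built from the strong conjugate of $g$ [1, Theorem 4.2].

The inclusion was later made into an equivalence, by El Maghri [4] for weak efficiency and by El Maghri and Sellak [5, Theorem 2] for efficiency. These results allow topological vector spaces, extended values, approximate solutions and nonconvex $f$. They assume that $g$ has ε-strong subgradients throughout its domain, for all interior ε and for all nonzero ε in the cone, respectively. Proper efficiency is treated in [6], and conditions for polyhedral cones are given in [7].

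The tests in [1, 4, 5] use an affine minorant of the whole vector function $g$. For continuous cone-convex $f$ and $g$, we show that each scalarization of $g$ may be given its own minorant, provided these minorants form a compact family with convex fibres. This has three consequences.

1. The necessary condition extends to a much larger family of tests. In this form it is also sufficient, in Banach spaces and with no subdifferentiability hypothesis (Theorem 3.1). This covers cases where the old inclusion is not sufficient.
2. In finite dimensions with a polyhedral cone, which includes the setting of [1], each matrix admits one weight that works for all ε. For every nonpolyhedral cone there is a program where this fails (Theorem 3.2).
3. In the same polyhedral setting, the strong conjugate of $g$ can be replaced by its Pareto conjugate, and the resulting dual cannot be enlarged (Theorems 4.2 and 4.3). One dual variable may then produce a whole efficient frontier, of which each dual variable of [1] produces at most one point.

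Different weights lead to different improving points, so a fixed point argument is needed to find one point that improves all objectives. That argument is modelled on the market equilibrium lemma [8] and on two-function minimax inequalities [9].

Section 2 prepares the tools. The optimality conditions are proved in Section 3, and the duality theorems in Section 4.

## §2. Fields of ε-Subgradients of Cone-Convex Function

Throughout, $X$ and $Y\ne\{0\}$ are real Banach spaces, $D\subset Y$ is a closed pointed convex cone, and $e\in\operatorname{int}D$. We write $y\le y'$ if $y'-y\in D$, and $y<y'$ if $y'-y\in\operatorname{int}D$. Dual spaces carry their weak\* topologies. The set of weights
$$\Lambda=\{\lambda\in Y^*\mid \lambda\ge0\text{ on }D,\ \langle\lambda,e\rangle=1\}$$
is nonempty, convex, bounded and compact. A vector $y$ lies in $D$ (resp. $\operatorname{int}D$) if and only if $\langle\lambda,y\rangle\ge0$ (resp. $>0$) for all $\lambda\in\Lambda$.

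For $h:X\to Y$ put $h_\lambda=\langle\lambda,h\rangle$. The function $h$ is $D$-convex when all $h_\lambda$ are convex. We fix continuous $D$-convex functions $f,g:X\to Y$ and a point $x^0\in X$, and put $F=f-g$.

As usual, $u\in\partial_t g_\lambda(x^0)$ means that $\langle u,x-x^0\rangle\le g_\lambda(x)-g_\lambda(x^0)+t$ for all $x$. A bounded linear operator $T:X\to Y$ is an ε-strong subgradient, written $T\in\varepsilon\text{-}\partial_sg(x^0)$, if
$$T(x-x^0)\le g(x)-g(x^0)+\varepsilon,\quad\forall x\in X.$$
For $\varepsilon=0$ we write $\partial_sg(x^0)$.

**Definition 2.1.** *A field of ε-subgradients of $g$ at $x^0$, or briefly a field, is a compact set $S\subset\Lambda\times X^*\times\mathbb R$ such that*

(i) *$u\in\partial_tg_\lambda(x^0)$ for every $(\lambda,u,t)\in S$;*

(ii) *the fibre $S(\lambda)=\{(u,t)\mid(\lambda,u,t)\in S\}$ is nonempty and convex for every $\lambda\in\Lambda$.*

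The graph of any continuous map $\lambda\mapsto(u(\lambda),t(\lambda))$ satisfying (i) is a field. In particular, $T\in\varepsilon\text{-}\partial_sg(x^0)$ gives the *linear field* $\lambda\mapsto(T^*\lambda,\langle\lambda,\varepsilon\rangle)$.

For $s=(\lambda,u,t)$ define the convex function
$$\Delta_s(x)=f_\lambda(x)-f_\lambda(x^0)-\langle u,x-x^0\rangle+t .$$
Then $u\in\partial_tf_\lambda(x^0)$ if and only if $\Delta_s\ge0$ on $X$. If $s$ belongs to a field, then
$$\langle\lambda,F(x)-F(x^0)\rangle\le\Delta_s(x),\quad\forall x\in X.\tag{2.1}$$

**Lemma 2.1.** *For every $z\in X$ there is a field $S_z$ such that*
$$\Delta_s(z)=\langle\lambda,F(z)-F(x^0)\rangle,\quad\forall s=(\lambda,u,t)\in S_z.\tag{2.2}$$
*If $X$ and $Y$ are finite dimensional, $S_z$ contains a linear field.*

**Proof.** Let $S_z$ consist of the triples with
$$\lambda\in\Lambda,\quad u\in\partial g_\lambda(z),\quad t=g_\lambda(x^0)-g_\lambda(z)-\langle u,x^0-z\rangle .$$
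Substitution gives Definition 2.1(i) and (2.2). The fibres are nonempty and convex because $g_\lambda$ is continuous and convex. The defining conditions are closed. Choose $r>0$ with $g(z+h)\le g(z)+e$ for $\|h\|\le r$. Then $\|u\|\le1/r$ on $S_z$, so $S_z$ is compact.

In finite dimensions $\partial_sg(z)\neq\emptyset$. This is known (see [10]), and we recall a proof. Since $\Lambda$ spans $Y^*$, the function $g$ is locally Lipschitz, so it is differentiable on a dense set. At each point of that set its derivative is a strong subgradient. A limit of such derivatives at points tending to $z$ is an element $T$ of $\partial_sg(z)$. Together with $\varepsilon=g(x^0)-g(z)-T(x^0-z)$, it defines a linear field contained in $S_z$. ∎

The next lemma passes from one improving point for each weight to one improving point for all weights.

**Lemma 2.2.** *Let $S$ be a field and $y\in Y$.*

(i) *Let $C\subset X$ be nonempty, compact and convex. If $\min_C\Delta_s\le\langle\lambda,y\rangle$ for all $s=(\lambda,u,t)\in S$, then $F(\bar x)\le F(x^0)+y$ for some $\bar x\in C$.*

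(ii) *If $\inf_X\Delta_s<\langle\lambda,y\rangle$ for all $s=(\lambda,u,t)\in S$, then $F(\bar x)<F(x^0)+y$ for some $\bar x\in X$.*

**Proof.** i) Weak\* compact sets in $X^*$ are bounded. Hence all fibres of $S$ lie in one compact convex set $K$, the product of a ball and an interval. To each $(x,s)\in C\times(\Lambda\times K)$, with $s=(\lambda,u,t)$, assign the set
$$\operatorname*{argmin}_{x'\in C}\Delta_s(x')\ \times\ \operatorname*{argmax}_{\mu\in\Lambda}\langle\mu,F(x)-F(x^0)-y\rangle\ \times\ S(\lambda).$$
These sets are nonempty and convex. Since $\Lambda$ and $K$ are bounded and $f,g$ are norm continuous, both optimized functions are jointly continuous in all their variables. So the correspondence has a closed graph.

By the Kakutani–Fan–Glicksberg theorem [11], a correspondence with these properties on a nonempty compact convex subset of a Hausdorff locally convex space has a fixed point. Call it $(\bar x,s)$. Then $s\in S$, and by (2.1), for every $\mu\in\Lambda$,
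$$\begin{aligned}\langle\mu,F(\bar x)-F(x^0)-y\rangle&\le\langle\lambda,F(\bar x)-F(x^0)-y\rangle\\&\le\Delta_s(\bar x)-\langle\lambda,y\rangle=\min_C\Delta_s-\langle\lambda,y\rangle .\end{aligned}\tag{2.3}$$
The last expression is nonpositive, which proves (i).

ii) The open sets $\{s\in S\mid\Delta_s(x)<\langle\lambda,y\rangle\}$, $x\in X$, cover $S$. Take a finite subcover, and let $C$ be the convex hull of the corresponding points. For this $C$ the last expression in (2.3) is negative. ∎

The last lemma supplies the curve on which our counterexamples are built. We write $r^+=\max\{r,0\}$.

**Lemma 2.3.** *Suppose that $Y=\mathbb R^p$ and $D$ is not polyhedral. Then there exist a $D$-convex function $\gamma:\mathbb R\to\mathbb R^p$, a number $M>1$, a weight $\lambda_*$ and a nondecreasing function $\rho:[0,\infty)\to(0,\infty)$ such that*

(i) *$\gamma(x)\ge-e$ and $\gamma(x)\ge\gamma(0)-M|x|e$ for all $x$, and $\gamma(x)=\gamma(0)+M|x|e$ for $x\le0$;*

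(ii) *$\langle\lambda_*,\gamma(x)\rangle\ge0$ for all $x$, with equality for $x\ge0$;*

(iii) *$\gamma(z)\not\le\gamma(x)+e/2$ whenever $x\ge\rho(|z|)$.*

**Proof.** We use the classical fact that a closed convex cone $K\subset\mathbb R^p$ is polyhedral if $K_d=K+\mathbb Rd$ is closed for every $d\in K$ (cf. [12]). Here is a proof by induction on $p$. If $K$ contains a line, pass to the quotient by that line. Otherwise let $0\ne d\in K$. The cone $K_d$ contains a line, and it inherits the hypothesis because $K_d+\mathbb Rd'=K_{d+d'}$ for $d'\in K$. So it is generated by $-d$ and finitely many vectors of $K$. Small vectors of a finitely generated cone have representations with small coefficients. Hence $K$ and $K_d$ coincide near $d$, and no extreme ray of $K$ other than $\mathbb R_+d$ passes near $d$. By compactness of the unit sphere, $K$ has finitely many extreme rays and is polyhedral.

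We may therefore choose $d\in D\setminus\{0\}$ and $v\in\operatorname{cl}D_d\setminus D_d$. Put
$$G(x)=\min\{\tau\mid e+xv+\tau d\in D\}.$$
As $e\in\operatorname{int}D_d$, we have $e+xv\in D_d$ for all $x\ge0$ and for small negative $x$. For these $x$ the minimum exists, because $D$ is closed and $-d\notin D$. The function $G$ is convex.

Moreover $G(x)/x\to+\infty$ as $x\to+\infty$. Otherwise there are a constant $c$ and a sequence $x_j\to+\infty$ with $e/x_j+v+cd\in D$, and the limit gives $v\in D_d$.

Choose $M>1$ with $v+G'_+(0)d\ge-Me$, and define
$$\gamma(x)=\begin{cases}xv+G(x)d,&x\ge0,\\ \gamma(0)+M|x|e,&x<0.\end{cases}$$
Each $\gamma_\lambda$ is convex on both half-lines. At $0$ its left slope is $-M$ and its right slope is at least $-M$. Thus $\gamma$ is $D$-convex and (i) holds.

For $x\ge0$ the point $e+\gamma(x)$ is on the boundary of $D$. Hence some $\lambda_x\in\Lambda$ satisfies
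$$\langle\lambda_x,\gamma(x)\rangle=x\langle\lambda_x,v\rangle+G(x)\langle\lambda_x,d\rangle=-1 .$$
It follows that $\langle\lambda_x,d\rangle\to0$ as $x\to+\infty$, and that $\langle\lambda_x,v\rangle<0$ for large $x$. Any cluster point $\lambda_*$ of $\lambda_x$ vanishes at $d$. It is then nonnegative on $\operatorname{cl}D_d$, so it vanishes at $v$ as well. This proves (ii), and shows that $\langle\lambda_x,v\rangle\to0$.

Consequently $\langle\lambda_x,\gamma(z^+)\rangle\to0$ uniformly for bounded $z$. Since $\gamma(z)\ge\gamma(z^+)$, for each $R$ we have $\langle\lambda_x,\gamma(z)-\gamma(x)\rangle>1/2$ for all $|z|\le R$ once $x$ is large. This gives (iii). ∎

## §3. Global Optimality Conditions for Cone-D.C. Programming

Consider the program
$$\text{(P):}\qquad D\text{-}\min\ F(x)=f(x)-g(x),\quad x\in X.$$
The point $x^0$ is *efficient* if $F(x)\le F(x^0)$ implies $F(x)=F(x^0)$. It is *weakly efficient* if there is no $x$ with $F(x)<F(x^0)$.

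**Theorem 3.1 (Necessary and Sufficient Conditions of Global Efficiency).** *Let the assumptions of Section 2 hold.*

(a) *The point $x^0$ is weakly efficient if and only if every field contains a triple $(\lambda,u,t)$ with $u\in\partial_tf_\lambda(x^0)$.*

(b) *The point $x^0$ is efficient if and only if, for every field $S$, every nonempty compact convex $C\subset X$ and every $d\in D\setminus\{0\}$, there is $(\lambda,u,t)\in S$ with*
$$\langle u,x-x^0\rangle<f_\lambda(x)-f_\lambda(x^0)+t+\langle\lambda,d\rangle,\quad\forall x\in C.\tag{3.1}$$

*In both parts it suffices to test the fields $S_z$. In finite dimensions it also suffices to test the linear fields.*

**Proof.** i) Suppose a field $S$ contains no triple as in (a). Then $\inf_X\Delta_s<0$ for all $s\in S$. Lemma 2.2(ii) with $y=0$ gives $F(\bar x)<F(x^0)$.

Conversely, suppose $F(z)<F(x^0)$. By (2.2), $\Delta_s(z)<0$ for all $s\in S_z$. So every field contained in $S_z$ violates the condition.

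ii) Suppose that (3.1) fails for all triples of $S$. Then $\min_C\Delta_s\le-\langle\lambda,d\rangle$ on $S$. Lemma 2.2(i) gives $F(\bar x)\le F(x^0)-d$, so $x^0$ is not efficient.

Conversely, suppose $d=F(x^0)-F(z)\in D\setminus\{0\}$. By (2.2), $\Delta_s(z)=-\langle\lambda,d\rangle$ on $S_z$. So every field contained in $S_z$ violates the condition for $C=\{z\}$.

The last assertions follow from Lemma 2.1. ∎

Take a linear field in (b), and let $C$ range over single points. We obtain
$$T\in\varepsilon\text{-}\partial_sg(x^0)\ \Longrightarrow\ T(x-x^0)-f(x)+f(x^0)-\varepsilon\notin D\setminus\{0\},\quad\forall x\in X.\tag{3.2}$$
This is Theorem 3.3 of [1]. Part (a) for linear fields is the scalarized form of the criterion in [4]. The sufficiency of linear fields in finite dimensions is thus already known from [4, 5]. What is new is necessity for all fields, which yields an equivalence even when strong subgradients are missing. Example 3.1 below shows that (3.2) does not do so.

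Nonlinear fields also give more in finite dimensions.

**Theorem 3.2 (A Weight Independent of ε).** *Let $X=\mathbb R^n$ and $Y=\mathbb R^p$, and consider the following condition.*

(W) *For every linear $T:\mathbb R^n\to\mathbb R^p$ there is $\lambda\in\Lambda$ such that, for all $t\ge0$,*
$$T^*\lambda\in\partial_tg_\lambda(x^0)\ \Longrightarrow\ T^*\lambda\in\partial_tf_\lambda(x^0).$$

(a) *Condition* (W) *implies that $x^0$ is weakly efficient.*

(b) *If $D$ is polyhedral, every weakly efficient solution satisfies* (W).

(c) *If $D$ is not polyhedral, there are $D$-convex $f,g:\mathbb R^2\to\mathbb R^p$, bounded below, and an efficient solution at which* (W) *fails for $T=0$.*

**Proof.** i) Taking $t=\langle\lambda,\varepsilon\rangle$ in (W) verifies the condition of Theorem 3.1(a) for every linear field. This proves (a).

ii) Given $T$, put
$$t(\lambda)=\sup_x\,\langle\lambda,T(x-x^0)-g(x)+g(x^0)\rangle .\tag{3.3}$$
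Then $T^*\lambda\in\partial_tg_\lambda(x^0)$ exactly when $t\ge t(\lambda)$. If $t(\lambda)=+\infty$ for some weight, the implication in (W) holds vacuously for that weight.

Otherwise $t(\cdot)$ is finite, convex and lower semicontinuous on the polytope $\Lambda$. A finite convex function on a polytope is upper semicontinuous, by the Gale–Klee–Rockafellar theorem [13]. So $t(\cdot)$ is continuous, and the graph of $\lambda\mapsto(T^*\lambda,t(\lambda))$ is a field. Theorem 3.1(a) gives a weight with $T^*\lambda\in\partial_{t(\lambda)}f_\lambda(x^0)$. This weight satisfies (W), and (b) follows.

iii) Take $\gamma,M,\lambda_*,\rho$ from Lemma 2.3. The convex function
$$k(z)=1+\rho(1)+M|z|+\sum_{j\ge0}\rho(j+2)(|z|-j)^+$$
satisfies $k(z)\ge\rho(|z|)+1$ and $k(z)\ge k(0)+M|z|$. Put
$$a=\frac{k(0)-1/2}{M-1},\qquad \psi(x,z)=\big(k(z)-x+M(-x-a)^+\big)^+,$$
$$g(x,z)=\gamma(x),\qquad f(x,z)=\gamma(z)+\psi(x,z)e,\qquad x^0=(-a,0).$$
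Both $f$ and $g$ are $D$-convex. Since $\psi\ge0$ and $\psi(k(z),z)=0$,
$$f(\mathbb R^2)+D=g(\mathbb R^2)+D\subset-e+D.\tag{3.4}$$

We show that $x^0$ is efficient and $F(x^0)=e/2$. For $x\le0$, Lemma 2.3(i) gives
$$\begin{aligned}F(x,z)&=\gamma(z)-\gamma(0)+\big(k(z)+(1-M)|x|+M(|x|-a)^+\big)e\\&\ge\big(k(0)+(1-M)a\big)e=e/2,\end{aligned}$$
with equality at $x^0$.

Now suppose $x>0$ and $F(x,z)\le e/2$. Applying $\lambda_*$ gives $\psi(x,z)\le1/2$, so $x\ge k(z)-1/2\ge\rho(|z|)$. Since $\psi\ge0$, we also have $\gamma(z)\le\gamma(x)+e/2$. This contradicts Lemma 2.3(iii). Hence $x^0$ is efficient.

By (3.4), $\inf f_\lambda=\inf g_\lambda$ is finite for every $\lambda\in\Lambda$. The least $t$ with $0\in\partial_tg_\lambda(x^0)$ is $g_\lambda(x^0)-\inf g_\lambda$. The least $t$ with $0\in\partial_tf_\lambda(x^0)$ is larger by $F_\lambda(x^0)=1/2$. So no weight satisfies (W) for $T=0$. ∎

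In the order-complete setting of [1] the cone is linearly isomorphic to $\mathbb R^p_+$, so (W) is necessary and sufficient for weak efficiency. To compare the tests, let $D=\mathbb R^p_+$ and $e=(1,\dots,1)$, and suppose (3.3) is finite. The least ε with $T\in\varepsilon\text{-}\partial_sg(x^0)$ has as its coordinates the values of $t(\cdot)$ at the vertices of $\Lambda$. The tests of [1, 4, 5] therefore use the linear interpolation of this convex function, while (W) uses the function itself. For $p=1$ both reduce to the criterion of [2].

**Example 3.1.** Let $X=\mathbb R$, and let $Y=C[-1,1]$ with the cone of nonnegative functions. Choose $w\in D\setminus\{0\}$ vanishing near $0$, and put
$$g(x)(r)=x^2+|x-1-r|,\qquad f(x)(r)=g(x)(r)+x^2(x-1)^2-xw(r).$$
Both functions are continuous and $D$-convex, since $(x^2(x-1)^2)''\ge-1$. As $F(0)=0$ and $F(1)=-w$, the point $x^0=0$ is not efficient. The field $S_1$ detects this.

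Nevertheless (3.2) holds for all ε. If it failed, there would be an affine map $A\le g$ and a point $x$ with $A(x)-f(x)\in D\setminus\{0\}$. Then $F(x)\in-D\setminus\{0\}$, which forces $x=1$. For $r$ near $0$ we get $A(1)(r)=g(1)(r)$. The slope of $A$ is therefore $2-\operatorname{sgn}r$ for small $r\ne0$, and this is impossible for an element of $Y$.

## §4. Toland Duality of Cone-D.C. Programming

In this section $X=\mathbb R^n$ and $Y=\mathbb R^p$, and $T$ ranges over all linear maps from $X$ to $Y$. Define the upper images
$$V=F(\mathbb R^n)+D,\qquad U_f(T)=(f-T)(\mathbb R^n)+D,\qquad U_g(T)=(g-T)(\mathbb R^n)+D.$$
The last two are convex. The Pareto conjugate $f^*(T)$ of [1] is the set of maximal points of $-U_f(T)$. The dual objective of [1] is $g_s^*(T)-f^*(T)$, where $g_s^*(T)=\sup_x(Tx-g(x))$. It retains only the infimum of $U_g(T)$. We shall use the whole set.

**Definition 4.1.** *With Fenchel conjugates $f_\lambda^*,g_\lambda^*$ and the convention $\infty-\infty=+\infty$, put*
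$$\Phi(T)=\{y\mid\langle\lambda,y\rangle\ge g_\lambda^*(T^*\lambda)-f_\lambda^*(T^*\lambda),\ \forall\lambda\in\Lambda\},$$
$$\Phi_0(T)=\{y\mid y+U_g(T)\subset(f-T)(C)+D\text{ for some compact convex }C\subset\mathbb R^n\}.$$

We have $-g_\lambda^*(T^*\lambda)=\inf\langle\lambda,U_g(T)\rangle$, and likewise for $f$. If some weight is unbounded below on $U_g(T)$, then $\Phi(T)=\emptyset$. Otherwise separation gives
$$\Phi(T)=\{y\mid y+U_g(T)\subset\operatorname{cl}U_f(T)\}.$$
This is the star-difference of the two closed upper images; see [14] for such differences in set-valued conjugation. Whenever $g_s^*(T)$ exists in $\mathbb R^p$, taking single points for $C$ shows that
$$g_s^*(T)-f^*(T)\subset\Phi_0(T)\subset\Phi(T).\tag{4.1}$$

**Theorem 4.1.** *For every closed pointed convex cone $D\subset\mathbb R^p$ with nonempty interior,*
$$\bigcup_T\Phi_0(T)=V.$$
*Hence the minimal points of this union are exactly the efficient values of* (P). *Moreover $F(x)\in\Phi_0(T)$ for every $x$ and every $T\in\partial_sg(x)$.*

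**Proof.** i) By the proof of Lemma 2.1, $\partial_sg(x)\ne\emptyset$. For $T\in\partial_sg(x)$ we have $U_g(T)=g(x)-Tx+D$. Taking $C=\{x\}$ gives $F(x)+D\subset\Phi_0(T)$.

ii) Let $y\in\Phi_0(T)$, with $C$ as in the definition. Take $x^0=0$ and define the continuous function
$$t(\lambda)=\langle\lambda,y+g(0)\rangle+\max_{x\in C}\langle\lambda,Tx-f(x)\rangle .$$
For every $z$ there is $x\in C$ with $Tz-g(z)\le y+Tx-f(x)$. Hence $T^*\lambda\in\partial_{t(\lambda)}g_\lambda(0)$, and we obtain a field. On it, $\min_C\Delta_s=\langle\lambda,y-F(0)\rangle$. Lemma 2.2(i) gives $F(\bar x)\le y$ for some $\bar x$, so $y\in V$. ∎

By (4.1), this extends the minimality assertion of [1, Theorem 4.2] to a larger dual set and adds its converse.

We turn to $\Phi$. Scalar Toland duality, applied to each weight separately, only places $\Phi(T)$ in the closed convex hull of $V$. For polyhedral cones the convex hull can be dropped.

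**Theorem 4.2.** (a) *If $D$ is polyhedral, then*
$$V\subset\bigcup_T\Phi(T)\subset\operatorname{cl}V.$$
*In particular, $x^0$ is weakly efficient if and only if $F(x^0)$ is a weakly minimal point of $\bigcup_T\Phi(T)$.*

(b) *If $D$ is not polyhedral, there is a program on $\mathbb R^2$ with an efficient solution $x^0$ and a point $y\in\Phi(0)$ such that $y<F(x^0)$. In particular, $\Phi(0)\not\subset\operatorname{cl}V$.*

**Proof.** i) The first inclusion follows from Theorem 4.1. Let $y\in\Phi(T)$, and take $0$ as base point. The function (3.3) is then finite. As in the proof of Theorem 3.2(b), it is continuous and defines a field. On this field,
$$\inf_X\Delta_s=g_\lambda^*(T^*\lambda)-f_\lambda^*(T^*\lambda)-F_\lambda(0)\le\langle\lambda,y-F(0)\rangle .$$
For each $\delta>0$, Lemma 2.2(ii) gives $\bar x$ with $F(\bar x)<y+\delta e$. So $y\in\operatorname{cl}V$. The assertion on weak efficiency follows because $F(x^0)-\operatorname{int}D$ is open.

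ii) In the program of Theorem 3.2(c), relation (3.4) gives $0\in\Phi(0)$, while $F(x^0)=e/2$. ∎

The closure in (a) is needed even for $p=1$, as $g(x)=\exp x$ and $f=2g$ show. The next theorem says that no value outside $\Phi(T)$ can be guaranteed from the two upper images.

**Theorem 4.3.** *Let $y\notin\Phi(T)$. Then there are $D$-convex $\tilde f,\tilde g:\mathbb R^{2n}\to\mathbb R^p$ and a linear map $\tilde T$ such that*
$$U_{\tilde f}(\tilde T)=U_f(T),\qquad U_{\tilde g}(\tilde T)=U_g(T),\qquad y\notin\operatorname{cl}\big((\tilde f-\tilde g)(\mathbb R^{2n})+D\big).$$

**Proof.** Choose $\lambda$ violating the inequality that defines $\Phi(T)$. We claim that there are an affine minorant $\ell$ of $\langle\lambda,f-T\rangle$ and a number $\delta>0$ with
$$\inf_z\langle\lambda,y+g(z)-Tz\rangle+\delta<\ell(x),\quad\forall x.\tag{4.2}$$
If $g_\lambda^*(T^*\lambda)=+\infty$, any affine minorant and any $\delta$ will do. Otherwise both conjugates are finite, and we take $\ell\equiv-f_\lambda^*(T^*\lambda)$ and $\delta$ small.

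Define
$$\psi(x,z)=\big(\langle\lambda,y+g(z)-Tz\rangle+\delta-\ell(x)\big)^+,$$
$$\tilde T(x,z)=Tz,\qquad\tilde g(x,z)=g(z),\qquad\tilde f(x,z)=f(x)-Tx+Tz+\psi(x,z)e.$$
The function $\psi$ is convex and nonnegative. By (4.2), for every $x$ it vanishes at some $z$. This gives the two equalities. Finally,
$$\langle\lambda,(\tilde f-\tilde g)(x,z)\rangle\ge\ell(x)+\psi(x,z)-\langle\lambda,g(z)-Tz\rangle\ge\langle\lambda,y\rangle+\delta ,$$
so $\lambda$ strictly separates $y$ from the upper image of $\tilde f-\tilde g$. ∎

Thus, for a polyhedral cone, $\Phi(T)$ is exactly the intersection of the sets $\operatorname{cl}V$ over all finite dimensional programs that share the given pair of upper images. It can be far larger than the dual set of [1].

**Example 4.1.** Let $D=\mathbb R^p_+$ and $e=(1,\dots,1)$. Take $a_1,\dots,a_p\in\mathbb R^n$, not all equal, and put
$$g_i(x)=\|x\|^2,\qquad f_i(x)=\|x\|^2+\|x-a_i\|^2 .$$
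The set $V$ is closed and convex, and it has infinitely many minimal points. Let $T$ have rows $2a_i$. Since $a_\lambda=\sum\lambda_ia_i$ minimizes $F_\lambda$,
$$g_\lambda^*(T^*\lambda)-f_\lambda^*(T^*\lambda)=\min_x\big(F_\lambda(x)+\|x-a_\lambda\|^2\big)=\min F_\lambda .$$
So $\Phi(T)=V$ for this single matrix.

In the dual of [1], a matrix with rows $2b_i$ yields only vectors with coordinates $F_i(x)+\|x-b_i\|^2$. Such a vector is minimal in $V$ only if $x=b_1=\dots=b_p$. Each matrix therefore gives at most one efficient value.

Finally, we show that Theorem 4.2(a) in turn implies Brouwer's theorem, which explains the use of a fixed point in Lemma 2.2. The passage from a self-map to an excess demand function is due to Uzawa [15].

Keep $D=\mathbb R^p_+$ and $e=(1,\dots,1)$, so that $\Lambda$ is the standard simplex. For continuous $h:\Lambda\to\Lambda$ put
$$\zeta(\lambda)=h(\lambda)-\frac{\langle\lambda,h(\lambda)\rangle}{\|\lambda\|^2}\,\lambda .$$
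Then $\langle\lambda,\zeta(\lambda)\rangle=0$. Given $\delta>0$, choose a smooth compactly supported $Z:\mathbb R^p\to\mathbb R^p$ with $\zeta-\delta e\le Z\le\zeta$ on $\Lambda$. Let $L$ be a Lipschitz constant for its components, and put
$$F=Z+L\operatorname{dist}(\cdot,\Lambda)e,\qquad g=c\|\cdot\|^2e,\qquad T=2cI,$$
with $c>0$ so large that $f=F+g$ is $D$-convex. Then
$$g_\lambda^*(T^*\lambda)-f_\lambda^*(T^*\lambda)=\min_x\big(F_\lambda(x)+c\|x-\lambda\|^2\big)\le\langle\lambda,Z(\lambda)\rangle\le0,$$
so $0\in\Phi(T)$. Theorem 4.2(a) gives $x$ with $F(x)\le\delta e$. Its nearest point $\lambda\in\Lambda$ satisfies $Z(\lambda)\le F(x)$, hence $\zeta(\lambda)\le2\delta e$.

Letting $\delta\to0$, we find $\lambda\in\Lambda$ with $\zeta(\lambda)\le0$. Where $\lambda_i>0$, orthogonality gives $\zeta_i(\lambda)=0$. Where $\lambda_i=0$, we have $\zeta_i(\lambda)=h_i(\lambda)\ge0$. So $\zeta(\lambda)=0$, and summing coordinates gives $h(\lambda)=\lambda$.
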